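# A converse to the van Trees inequality: almost everywhere efficiency under Gaussian priors in semiparametric models with stable information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identifiable semiparametric models with a twice differentiable log-likelihood, locally bounded together with its derivatives, whose observed information is locally controlled by the Fisher information. The likelihood need not be log-concave. We show that under a Gaussian prior every functional which is locally Lipschitz in Hellinger distance is estimated efficiently by its posterior median, and obeys the Bernstein-von Mises theorem, at almost every parameter value. In the examples the unknown functions need only be continuous, or Hölder of some positive order, so the result covers problems in which uniformly root-$n$ consistent estimation is impossible. In exponential families with a bounded sufficient statistic and a Gaussian prior, $n$ times the Bayes risk of any square integrable functional increases to the mean information bound. Neither the exceptional null set nor the control of the information can be dispensed with.

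**Résumé.** Nous considérons des modèles semi-paramétriques identifiables dont la log-vraisemblance et ses deux premières dérivées sont localement bornées, et dont l'information observée est localement contrôlée par celle de Fisher. Pour une loi a priori gaussienne, toute fonctionnelle localement lipschitzienne en distance de Hellinger est estimée efficacement par sa médiane a posteriori, et vérifie le théorème de Bernstein-von Mises, en presque tout point.

**Key words:** information bounds, semiparametric efficiency, Bernstein-von Mises theorem, Gaussian priors, Brascamp-Lieb inequality, martingales.

## 1. Introduction

Semiparametric theory assigns an information bound to every differentiable functional, but says much less about whether the bound can be reached. Gill and Levit (1995) derived such bounds in a few lines from the inequality of van Trees (1968), and pointed out that the harder task is to show that estimators meet them.

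The obstacle is real. The integral of the square of a density cannot be estimated uniformly at rate $\sqrt n$ over Hölder classes of order below $d/4$ in dimension $d$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). The same threshold governs a mean response under missing data (Robins et al., 2009). Ritov and Bickel (1990) showed that even pointwise attainment of the bound can fail. Positive results therefore assume that the nuisance parameters can be estimated fast enough to control a remainder term.

The van Trees inequality, however, concerns the average over a prior, and it is natural to ask for attainment at almost every point of that prior. We show that for Gaussian priors the smoothness thresholds then disappear. Our main result is Theorem 3. It concerns identifiable models with two locally bounded derivatives, in which the observed information satisfies a continuity condition and an interpolation inequality relative to the Fisher information. For every locally Hellinger-Lipschitz functional and almost every fixed parameter value, the posterior median is asymptotically linear in the efficient influence function, and the posterior is asymptotically normal with the efficient variance. We assume no preliminary estimator, no contraction rate and no second derivative of the functional.

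For exponential families with a bounded sufficient statistic, Theorem 2 gives more. There $n$ times the Bayes risk increases to the mean information bound, for every square integrable functional. So a functional with Bayes risk $O(1/n)$ is automatically differentiable and, almost everywhere, efficiently estimable.

The closest earlier result known to us is the extension of Doob's (1949) theorem by Ritov, Bickel, Gamst and Kleijn (2014). It gives root-$n$ consistency under the prior, provided a uniformly root-$n$ consistent estimator already exists. Limit theorems under the prior for probabilities of events are given by Berti et al. (2009) and Fortini and Petrone (2024). Semiparametric Bernstein-von Mises theorems at a prescribed parameter are due to Castillo (2012), Rivoirard and Rousseau (2012), Castillo and Rousseau (2015) and Ray and van der Vaart (2020), among others, under contraction and no-bias conditions. Rosa (2026) obtains such theorems by Stein's method. Unlike these fixed-parameter theorems, ours says nothing about any prescribed point. Section 6 shows that an exceptional set is unavoidable, whatever the estimator.

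The proof pairs the van Trees inequality with the opposite inequality of Brascamp and Lieb (1976). Its main step is to show that $n$ times the posterior variance is nearly a submartingale, whose increments control the frequentist bias of the posterior mean. Three ideas are borrowed. Following a variance along a measure-valued martingale is the method of localization schemes (Chen and Eldan, 2022). That extremals and near extremals of a Poincaré inequality are normal or nearly so goes back to Borovkov and Utev (1984); we use it in the manner of Courtade and Fathi (2020). Local log-concavity of non-linear posteriors was exploited by Nickl and Wang (2024).

## 2. The van Trees inequality and its counterpart

Let $\Theta$ be an open subset of a separable Banach space $(B,\|\cdot\|)$. Let $P_\theta$ have density $p_\theta=\exp\ell_\theta$ with respect to a probability measure $\mu$ on a standard Borel space $\mathcal X$. We write $Pf=\int f\,dP$. The letters $c,C$ denote positive constants which may change from line to line.

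**Assumptions** (in force throughout):

1) The map $\theta\mapsto P_\theta$ is one-to-one.

2) $\ell_\theta(x)$ is measurable in $x$ and twice continuously Fréchet differentiable in $\theta$. The function $\ell$ and its derivatives $\ell',\ell''$ are bounded, uniformly in $x$, on a neighbourhood of each point of $\Theta$.

The observed information and the Fisher information are the quadratic forms
$$J_\theta(x)[h]=-\ell''_\theta(x)(h,h),\qquad I_\theta[h]=P_\theta(\ell'_\theta h)^2=P_\theta J_\theta[h].$$
The scores $\ell'_\theta h$, $h\in B$, have mean zero. Their closure in $L^2(P_\theta)$ is the tangent space $T_\theta$. We normalize the Hellinger distance as $d(\theta,\theta')=2\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2(\mu)}$. Then $d^2\le8$, and $d(\theta+th,\theta)^2/t^2\to I_\theta[h]$ as $t\to0$.

Let $G$ be a Gaussian measure with support $B$. After a translation we may suppose it centred. Let $(H,|\cdot|)$ be its Cameron-Martin space. We use the following standard facts (Bogachev, 1998, Chapter 3). The space $H$ is dense in $B$, and $\|h\|\le C|h|$. There are an orthonormal basis $(h_j)$ of $H$ and continuous linear functionals $\xi_j$ on $B$, independent and standard normal under $G$, such that $\xi_j(h_k)=1\{j=k\}$ and $\theta=\sum_j\xi_j(\theta)h_j$ almost everywhere. Differentiation along $h_j$ is written $\partial_j$.

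In this section and the next, $U\subseteq\Theta$ is a non-empty open convex set such that $\ell'$ and $\ell''$ are bounded on $U\times\mathcal X$, and the prior is $G(\cdot\,|\,U)$. On $U$ we have
$$m(\theta)\le p_\theta\le 1/m(\theta),\qquad m(\theta)=e^{-C(1+\|\theta\|)}, \tag{1}$$
and $1/m$ has all moments by Fernique's theorem.

Draw $\boldsymbol\theta$ from the prior, and then $X_1,X_2,\dots$ independently from $P_{\boldsymbol\theta}$. The symbol $\mathrm E$ refers to this joint law, and $\mathrm E_n,\mathrm{Var}_n,\mathrm{Cov}_n$ are conditional on $X_1,\dots,X_n$. Inside these symbols, functions of the parameter are evaluated at $\boldsymbol\theta$.

By 1) and Doob (1949), $\boldsymbol\theta$ is almost surely a measurable function of the whole sequence. Hence for any prior and any integrable $F$,
$$\mathrm E_nF\to F(\boldsymbol\theta)\ \text{ a.s. and in }L^1,\qquad \mathrm E_n|F-\mathrm E_nF|\to0\ \text{ a.s.} \tag{2}$$
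The second statement follows from the first, because $\mathrm E_n|F-\mathrm E_nF|\le2\mathrm E_n|F-q|$ for every rational $q$.

For a square integrable real functional $\psi$ put
$$\psi_n=\mathrm E_n\psi,\qquad v_n=\mathrm{Var}_n\psi,\qquad r_n(\psi)=\mathrm Ev_n .$$
Thus $r_n(\psi)$ is the Bayes risk for squared error.

A *test field* is a finite sum $u(\theta)=\sum_ja_j(\theta)h_j$, where the $a_j$ are bounded, norm-Lipschitz on $B$, and zero outside $U$. Put $\delta u=\sum_j(\xi_ja_j-\partial_ja_j)$. Integration by parts along the lines parallel to $h_j$ gives
$$\mathrm E(F\,\delta u)=\mathrm E\sum_ja_j\partial_jF \tag{3}$$
for bounded norm-Lipschitz $F$ on $U$.

Let $\mathcal T$ be the Hilbert space of jointly measurable functions $g_\theta(x)$ with $\mathrm EP_{\boldsymbol\theta}g_{\boldsymbol\theta}^2<\infty$ and $g_\theta\in T_\theta$ almost everywhere. The functions $\ell'_\theta(x)u(\theta)$ are dense in $\mathcal T$. Indeed, if $g$ is orthogonal to all of them, then $P_\theta(g_\theta\,\ell'_\theta h_j)=0$ almost everywhere for every $j$, so $g=0$.

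We call a square integrable $\psi$ *differentiable* if there is a $\tilde\psi\in\mathcal T$, necessarily unique, such that
$$\mathrm E(\psi\,\delta u)=\mathrm EP_{\boldsymbol\theta}(\tilde\psi_{\boldsymbol\theta}\,\ell'_{\boldsymbol\theta}u)\quad\text{for all test fields }u. \tag{4}$$
We then write $\sigma^2(\theta)=P_\theta\tilde\psi_\theta^2$ for the information bound and $R(\psi)=\mathrm E\sigma^2$ for its mean. Otherwise we put $R(\psi)=\infty$.

This extends the usual notion. Suppose that $|\psi(\theta)-\psi(\theta')|\le L(\psi)\,d(\theta,\theta')$ on $U$. Then $\psi$ is bounded and norm-Lipschitz, and therefore has a Gateaux derivative $\psi'_\theta$ almost everywhere (Phelps, 1978). Since $(\psi'_\theta h)^2\le L(\psi)^2I_\theta[h]$, there is a unique $\tilde\psi_\theta\in T_\theta$ with
$$\psi'_\theta h=P_\theta(\tilde\psi_\theta\,\ell'_\theta h),\qquad h\in B.$$
This is the efficient influence function, and $\sigma\le L(\psi)$. It has a jointly measurable version, being the limit of its projections on the spans of $\ell'_\theta h_1,\dots,\ell'_\theta h_k$. Now (3) gives (4). An example is $\theta\mapsto P_\theta f$ with $f$ bounded, whose influence function is the projection of $f$ on $T_\theta$.

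**Lemma 1** (van Trees bound). *For every square integrable $\psi$, $\ \liminf_n nr_n(\psi)\ge R(\psi)$.*

**Proof.** We follow Gill and Levit (1995, Theorem 1), with $u$ as the weight function. Let $T$ be a bounded statistic and $S=\sum_{i\le n}\ell'_{\boldsymbol\theta}(X_i)u(\boldsymbol\theta)$. Taking $F(\theta)=P_\theta^nT$ in (3) gives $\mathrm E\,T(S-\delta u)=0$. Also $S$ has mean zero given $\boldsymbol\theta$. Hence $\mathrm E(T-\psi)(S-\delta u)=\mathrm E(\psi\,\delta u)$. By Cauchy-Schwarz, taking the infimum over $T$,
$$(\mathrm E\,\psi\,\delta u)^2\le r_n(\psi)\big(n\,\mathrm EI_{\boldsymbol\theta}[u]+\mathrm E(\delta u)^2\big).$$
If $\lambda=\liminf nr_n(\psi)$ is finite, it follows that $(\mathrm E\,\psi\,\delta u)^2\le\lambda\,\mathrm EI_{\boldsymbol\theta}[u]$ for every $u$. Riesz's theorem gives (4) with $\mathrm E\sigma^2\le\lambda$. □

For the opposite direction fix the data, and put
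$$M_\theta[h]=|h|^2+\sum_{i=1}^nJ_\theta(X_i)[h],\qquad h\in H.$$

**Lemma 2** (Brascamp-Lieb bound). *If $M_\theta[h]\ge|h|^2/4$ for all $\theta\in U$ and $h\in H$, then every norm-Lipschitz $F$ on $U$ satisfies*
$$\mathrm{Var}_nF\le\mathrm E_n\sup_{h\in H,\,h\ne0}\frac{(F'_{\boldsymbol\theta}h)^2}{M_{\boldsymbol\theta}[h]}. \tag{5}$$

**Proof.** Let $e^{-V}$ be a probability density on an open convex subset of $\mathbb R^k$, with $V$ of class $C^2$ and $V''$ positive definite. The Brascamp-Lieb inequality bounds the variance of a Lipschitz function $f$ by $\int\nabla f^\top(V'')^{-1}\nabla f\,e^{-V}$ (Brascamp and Lieb, 1976, Theorem 4.1; see also Bobkov and Ledoux, 2000).

Apply this to the posterior law of $(\xi_1,\dots,\xi_k)$ given $\mathcal G_k=\sigma(\xi_j:j>k)$. Its Hessian $V''$ is the restriction of $M_\theta$ to the span of $h_1,\dots,h_k$. Hence $\mathrm E_n(F-\mathrm E_n(F|\mathcal G_k))^2$ is at most the right hand side of (5).

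The posterior is absolutely continuous with respect to $G$, so $\bigcap_k\mathcal G_k$ is trivial for it by the zero-one law. By reverse martingale convergence, $\mathrm E_n(F|\mathcal G_k)\to\mathrm E_nF$ in posterior mean square. □

## 3. From the two inequalities to efficiency

If $M_\theta$ is not much smaller than $nI_\theta$, then (5) is a Poincaré inequality with constant close to $1/n$. We now show that such an inequality has consequences at almost every fixed $\theta$.

Let $\bar P_n$ be the predictive distribution, with density $\bar p_n(x)=\mathrm E_np_{\boldsymbol\theta}(x)$. Let $\mathcal D$ be a linear space of differentiable functionals which contains $\theta\mapsto P_\theta f$ for every bounded $f$. Let $\varepsilon_n=\varepsilon_n(X_1,\dots,X_n)\ge0$, with $\varepsilon_0=0$. Consider the following conditions.

(a) Either all $\varepsilon_n$ vanish, or else $\varepsilon_n\to0$ a.s., $\mathrm E(\varepsilon_n+\varepsilon_n^3)=O(n^{-c})$, and $\sigma$ is bounded for each $\psi\in\mathcal D$.

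(b) For each $\psi\in\mathcal D$ there is a constant $C_\psi$ such that, almost surely, for all $n\ge1$ and all $\phi\in C^1(\mathbb R)$ with $|\phi'|\le2$,
$$n\mathrm{Var}_n\phi(\psi)\le\mathrm E_n\big(\phi'(\psi)^2\sigma^2\big)+C_\psi\varepsilon_n .$$

(c) Almost surely, for all $n\ge0$ and all bounded $f$,
$$(n+1)\mathrm{Var}_n(P_{\boldsymbol\theta}f)\le(1+\varepsilon_n)\mathrm{Var}_{\bar P_n}f .$$

For $n=0$, condition (c) holds automatically, because
$$\mathrm{Var}_{\bar P_n}f=\mathrm E_n\mathrm{Var}_{P_{\boldsymbol\theta}}f+\mathrm{Var}_n(P_{\boldsymbol\theta}f). \tag{6}$$

**Theorem 1.** *Assume* (a)–(c)*, let $\psi\in\mathcal D$, and let $\hat\psi_n$ be its posterior mean or median. Then $nr_n(\psi)\to R(\psi)$. Moreover, for $G$-almost every $\theta\in U$, under sampling from $P_\theta$:*

(i) $\ \sqrt n(\hat\psi_n-\psi(\theta))=n^{-1/2}\sum_{i=1}^n\tilde\psi_\theta(X_i)+o_P(1)$;

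(ii) *almost surely, the posterior law of $\sqrt n(\psi-\hat\psi_n)$ converges to $\mathcal N(0,\sigma^2(\theta))$, in total variation if $\sigma(\theta)>0$ and weakly if $\sigma(\theta)=0$.*

**Proof.** *Step 1: the posterior variance.* Define the sensitivity curve of the posterior mean,
$$g_n(x)=(n+1)\,\mathrm{Cov}_n(\psi,p_{\boldsymbol\theta}(x))/\bar p_n(x).$$
By (1) it is almost surely a bounded function of $x$. Bayes' formula and Fubini's theorem give, for bounded $f$,
$$\psi_{n+1}-\psi_n=\frac{g_n(X_{n+1})}{n+1},\qquad \bar P_n(g_nf)=(n+1)\mathrm{Cov}_n(\psi,P_{\boldsymbol\theta}f). \tag{7}$$
In particular $\bar P_ng_n=0$. Put $s_n=\bar P_ng_n^2/(n+1)$. Taking $f=g_n$ in (7) and in (c), and then using Cauchy-Schwarz, we find
$$\mathrm{Cov}_n(\psi,P_{\boldsymbol\theta}g_n)=s_n,\qquad\mathrm{Var}_n(P_{\boldsymbol\theta}g_n)\le(1+\varepsilon_n)s_n,\qquad s_n\le(1+\varepsilon_n)v_n. \tag{8}$$
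Since $\mathrm E_nv_{n+1}=v_n-\mathrm E_n(\psi_{n+1}-\psi_n)^2=v_n-s_n/(n+1)$, it follows that
$$\mathrm E_n\big((n+1)v_{n+1}\big)-nv_n=v_n-s_n\ge-\varepsilon_nv_n. \tag{9}$$
So far we have used only (c) and the square integrability of $\psi$.

Write $w_n=\mathrm E_n\sigma^2$. By (b), $nv_n\le w_n+C_\psi\varepsilon_n$. Hence, by (a),
$$\sup_nnr_n(\psi)<\infty,\qquad\sum_n\mathrm E\,\varepsilon_n(1+\varepsilon_n)v_n<\infty. \tag{10}$$
Thus $nv_n+\sum_{k<n}\varepsilon_kv_k$ is a submartingale bounded in $L^1$, and $nv_n$ converges almost surely.

The upper bound $w_n+C_\psi\varepsilon_n$ tends to $\sigma^2(\boldsymbol\theta)$ almost surely and in $L^1$. So $nv_n$ converges also in $L^1$, and its limit is at most $\sigma^2(\boldsymbol\theta)$. By Lemma 1 the limit has expectation at least $\mathrm E\sigma^2$. Therefore
$$nv_n\to\sigma^2(\boldsymbol\theta)\quad\text{a.s. and in }L^1. \tag{11}$$
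This proves the first assertion.

*Step 2: the bias.* Put $e_n=P_{\boldsymbol\theta}g_n-(\psi(\boldsymbol\theta)-\psi_n)$. Summing the increments of $n(\psi_n-\psi(\boldsymbol\theta))$ with the help of (7) gives the identity
$$n(\psi_n-\psi(\boldsymbol\theta))=\sum_{k<n}\big(g_k(X_{k+1})-P_{\boldsymbol\theta}g_k\big)+\sum_{k<n}e_k. \tag{12}$$
By (8),
$$\mathrm E_ne_n^2\le(1+\varepsilon_n)s_n-2s_n+v_n\le(v_n-s_n)+\varepsilon_n(1+\varepsilon_n)v_n .$$
By (9) the expectations of $v_k-s_k$, $k<n$, add up to $nr_n(\psi)$. So (10) shows that $\sum_ke_k^2<\infty$ almost surely. For every $N$ we have $|\sum_{N\le k<n}e_k|\le\sqrt n\,(\sum_{k\ge N}e_k^2)^{1/2}$. Consequently
$$\sum_{k<n}e_k=o(\sqrt n)\quad\text{a.s.} \tag{13}$$

*Step 3: the influence function.* Let $f$ run through a countable set of bounded functions dense in $L^2(\mu)$. Apply (11) to the functionals $\psi\pm P_\theta f$ and subtract. By (7), almost surely,
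$$\bar P_n(g_nf)\to P_{\boldsymbol\theta}(\tilde\psi_{\boldsymbol\theta}f).$$
Further, $\limsup\bar P_ng_n^2\le\sigma^2(\boldsymbol\theta)$ by (8) and (11), and $\bar P_nf^2\to P_{\boldsymbol\theta}f^2$ by (2). Together these give
$$\limsup_n\bar P_n(g_n-f)^2\le P_{\boldsymbol\theta}(\tilde\psi_{\boldsymbol\theta}-f)^2 .$$
By (1) and (2), $\bar p_n\ge\mathrm E_nm\ge\frac12m(\boldsymbol\theta)^2p_{\boldsymbol\theta}$ for all large $n$. Use the triangle inequality, and let $f$ approach $\tilde\psi_{\boldsymbol\theta}$ in $L^2(P_{\boldsymbol\theta})$. We obtain
$$\alpha_n:=P_{\boldsymbol\theta}(g_n-\tilde\psi_{\boldsymbol\theta})^2\to0\quad\text{a.s.} \tag{14}$$

By Fubini's theorem, for almost every fixed $\theta$ the statements (12)–(14) hold almost surely under $P_\theta$. Under that law the variables
$$\Delta_k=g_k(X_{k+1})-P_\theta g_k-\tilde\psi_\theta(X_{k+1})$$
have mean zero and variance at most $\alpha_k$, given $X_1,\dots,X_k$. By bounded convergence, the martingale $\sum_{k<n}\Delta_k1\{\alpha_k\le1\}$ has second moment $o(n)$. Almost surely only finitely many terms have been removed. With (12) and (13) this proves (i) for the posterior mean.

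*Step 4: normality.* Put $\zeta=\sqrt n(\psi-\psi_n)$. Where $\sigma(\boldsymbol\theta)=0$, (ii) follows from (11).

Otherwise let $\chi\in C^1(\mathbb R)$ with $|\chi'|\le1$, and let $0<t\le1$. Apply (b) to $\psi\pm t\chi(\zeta)/\sqrt n$ and expand both sides. This gives
$$2t\,\big|\mathrm E_n\big(\zeta\chi(\zeta)-\sigma^2\chi'(\zeta)\big)\big|\le w_n-nv_n+t^2w_n+C_\psi\varepsilon_n .$$
Let $n\to\infty$ and then $t\to0$. Since also $\mathrm E_n|\sigma^2-w_n|\to0$ by (2), we get
$$\sup_\chi\big|\mathrm E_n\big(\zeta\chi(\zeta)-w_n\chi'(\zeta)\big)\big|\to0\quad\text{a.s.} \tag{15}$$

For continuous $F:\mathbb R\to[0,1]$ and $w>0$, Stein's equation
$$w\chi'(z)-z\chi(z)=F(z)-\int F\,d\mathcal N(0,w)$$
has a $C^1$ solution with $|\chi'|\le2/w$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). So the total variation distance between the posterior law of $\zeta$ and $\mathcal N(0,w_n)$ is at most $2/w_n$ times the supremum in (15). As $w_n\to\sigma^2(\boldsymbol\theta)$, this proves (ii) for the posterior mean.

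Finally, (ii) forces every posterior median of $\zeta$ to tend to zero. Both conclusions therefore pass to the median. □

## 4. Exponential families

Suppose that $\Theta=B$ and $\ell_\theta(x)=\tau(x)\theta-b(\theta)$, where the $\tau(x)$ are continuous linear functionals on $B$ of bounded norm. We may then take $U=B$, with prior $G$. The main example is the fully non-parametric model, in which $\theta$ is a continuous function on a compact space and $p_\theta\propto e^\theta$.

**Theorem 2.** *In an identifiable exponential family with bounded $\tau$ and Gaussian prior $G$, every $\psi\in L^2(G)$ satisfies*
$$nr_n(\psi)\uparrow R(\psi)\in[0,\infty]. \tag{16}$$
*If the limit is finite, then* (i) *and* (ii) *hold for $G$-almost every $\theta$, for the posterior mean and median.*

**Proof.** Here $J_\theta(x)=I_\theta$, so $M_\theta[h]=|h|^2+nI_\theta[h]$ for all data. Lemma 2 gives $n\mathrm{Var}_n(P_{\boldsymbol\theta}f)\le\mathrm E_n\mathrm{Var}_{P_{\boldsymbol\theta}}f$. By (6) this is (c) with $\varepsilon_n=0$. Then (9) shows that $nr_n(\psi)$ is non-decreasing for every $\psi\in L^2(G)$. If $R(\psi)=\infty$, Lemma 1 completes the proof.

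It remains to check (b), with $\mathcal D$ the space of all differentiable functionals. By (4), such a $\psi$ has weak derivatives $\partial_j\psi=P_\theta(\tilde\psi_\theta\,\ell'_\theta h_j)$. Since $I_\theta[h]\le C|h|^2$, they satisfy $\sum_j(\partial_j\psi)^2\le C\sigma^2$. So $\psi$ belongs to the Gaussian Sobolev space with squared norm $\mathrm E\psi^2+\mathrm E\sum_j(\partial_j\psi)^2$.

Smooth compactly supported functions of finitely many $\xi_j$ are dense in this space: condition on $\xi_1,\dots,\xi_k$, and then cut off and mollify in $\mathbb R^k$. Choose such functions $F_k$ whose squared Sobolev distances to $\psi$ are summable. Almost surely the same sum, computed under the posterior, is finite for every $n$.

For such data, and every $\phi$ as in (b), $\phi(F_k)$ and its gradient converge in posterior mean square to $\phi(\psi)$ and $(\phi'(\psi)\partial_j\psi)_j$. As $M_\theta[h]\ge|h|^2$, we may pass to the limit in (5). Since $M_\theta\ge nI_\theta$, the result is
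$$n\mathrm{Var}_n\phi(\psi)\le\mathrm E_n\big(\phi'(\psi)^2\sigma^2\big).$$
Theorem 1 now applies. □

Thus the mean information bound, asymptotically a lower bound, is an upper bound for $nr_n(\psi)$ at every sample size. Conversely, if some estimator has average squared error $O(1/n)$, even along a subsequence, then $\psi$ is differentiable. Compare van der Vaart (1991), where differentiability is deduced from the existence of suitable regular estimators.

Summing over an orthonormal basis extends (16) to functionals with values in a separable Hilbert space. This gives, in the prior mean, attainment of integrated squared error bounds of the kind studied in Section 6 of Gill and Levit (1995), now for arbitrary non-linear parameters.

## 5. Semiparametric models: attaining the bound

In a general model the observed information is random and may be indefinite. We say that the information is *stable* if for every $\theta_0\in\Theta$ there are non-negative quadratic forms $K(x)[\cdot]$ on $B$, measurable in $x$, and constants $C_0\ge1$ and $\kappa\in(0,1]$, with the following properties.

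**Assumptions:**

3) For all $x$, all $h\in B$, and all $\theta$ near $\theta_0$,
$$|J_{\theta_0}(x)[h]|\le K(x)[h]\le C_0\|h\|^2,\qquad P_{\theta_0}K[h]\le C_0I_{\theta_0}[h],$$
$$|J_\theta(x)[h]-J_{\theta_0}(x)[h]|\le\omega(\theta)K(x)[h],$$
where $\omega(\theta)\to0$ as $\theta\to\theta_0$.

4) For all $x$ and all $h\in H$, $\quad K(x)[h]\le C_0|h|^{2-2\kappa}I_{\theta_0}[h]^\kappa$.

Only 4) involves $G$, and $\kappa$ may be arbitrarily small.

We call $\psi:\Theta\to\mathbb R$ *locally Hellinger-Lipschitz* if every point has a norm neighbourhood on which $\psi$ is Lipschitz for $d$. By Section 2, such a functional has an efficient influence function at $G$-almost every point. Here is the main result.

**Theorem 3.** *Assume* 1)–4)*, and let $\psi$ be locally Hellinger-Lipschitz. Let $\Pi$ be any prior on $\Theta$, let $\Pi_a$ be its absolutely continuous part with respect to $G$, and let $\hat\psi_n$ be the posterior median of $\psi$ under $\Pi$. Then for $\Pi_a$-almost every $\theta$, under sampling from $P_\theta$,*
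$$\sqrt n\big(\hat\psi_n-\psi(\theta)\big)=\frac1{\sqrt n}\sum_{i=1}^n\tilde\psi_\theta(X_i)+o_P(1),$$
*and the Bernstein-von Mises statement* (ii) *holds. In particular, for $\Pi=G(\cdot\,|\,\Theta)$ both conclusions hold at $G$-almost every point of $\Theta$.*

**Proof.** We verify (a)–(c) for the Gaussian measure conditioned on a small ball, and afterwards remove the conditioning.

*Step 1: the ball.* Fix $\theta_0$, and write $J_0,I_0$ for $J_{\theta_0},I_{\theta_0}$. Put $\rho=1/(6C_0)$. Choose an open ball $U$ about $\theta_0$ on which the bounds in 2) and 3) hold, $\psi$ is Lipschitz for $d$, $\omega\le\rho$, and $|p_\theta/p_{\theta_0}-1|\le\rho$.

Put $Q_0=J_0-\rho K$. For $\theta\in U$ we have $J_\theta\ge Q_0$, and both forms lie between $-2K$ and $2K$. Their expectations under $P_\theta$ differ from $I_0$ by at most $3\rho P_{\theta_0}K\le I_0/2$. Hence
$$P_\theta Q_0\ge\tfrac12I_0,\qquad\tfrac12I_0\le I_\theta\le2I_0,\qquad P_\theta K\le2C_0I_0. \tag{17}$$

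*Step 2: concentration of the information.* Put $t_n=n^{-\kappa/3}$ and $|h|_n^2=|h|^2+nI_0[h]$. Let $Q(x)$ be any measurable family of quadratic forms between $-2K(x)$ and $2K(x)$. We claim that
$$\Big|\sum_{i=1}^nQ(X_i)[h]-nP_\theta Q[h]\Big|\le t_n|h|_n^2\quad\text{for all }h\in H, \tag{18}$$
except with $P_\theta$-probability at most $\pi_n=Cn\exp(-cn^{\kappa/3})$. The constants do not depend on $Q$ or on $\theta\in U$.

We use the matrix Bernstein inequality with intrinsic dimension (Tropp, 2015, Theorem 7.7.1). If $Y_i$ are independent centred symmetric matrices of norm at most $\beta$, and $\sum_i\mathrm EY_i^2\le D$, then for $t\ge\|D\|^{1/2}+\beta/3$,
$$\mathrm P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big)\le4\,\frac{\mathrm{trace}\,D}{\|D\|}\exp\Big(-\frac{t^2/2}{\|D\|+\beta t/3}\Big).$$

Restrict all forms to the span of $h_1,\dots,h_k$, and represent them as matrices in a basis orthonormal for $|\cdot|_n$. By 4), $\|K(x)\|\le b_n:=C_0n^{-\kappa}$. Polarization gives $|y^\top Qz|\le2(y^\top Ky)^{1/2}(z^\top Kz)^{1/2}$. Taking $y=Qz$ shows that $Q^2\le4b_nK$.

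By (17), $\|nP_\theta K\|\le2C_0$. Since $|\cdot|_n\ge|\cdot|$, we also have
$$\mathrm{trace}\,P_\theta K\le\sum_{j\le k}P_\theta K[h_j]=\int P_\theta K\Big[\sum_{j\le k}\xi_jh_j\Big]dG\le C_0\int\|\vartheta\|^2\,G(d\vartheta)<\infty,$$
where the last bound uses 3) and Jensen's inequality.

Take $Y_i=\pm(Q(X_i)-P_\theta Q)$, $\beta=4b_n$ and $D=4b_n(nP_\theta K+zz^\top)$, with $z$ a unit vector. Then $4b_n\le\|D\|\le Cb_n$ and $\mathrm{trace}\,D/\|D\|\le Cn$. The choice $t=t_n$ is allowed for all large $n$, and gives the bound $\pi_n$ uniformly in $k$. Small $n$ are covered by enlarging $C$. The exceptional events increase with $k$ and the forms are continuous on $H$, so (18) follows.

*Step 3: the Poincaré inequality.* Suppose that $t_n\le1/4$. Let $\Omega_n$ be the event that
$$|h|^2+\sum_iQ_0(X_i)[h]\ge\tfrac14|h|_n^2\quad\text{for all }h\in H.$$
It depends only on the data. By (17) and (18), $\mathrm P(\Omega_n^c)\le\pi_n$. On $\Omega_n$ we have, for every $\theta\in U$ simultaneously,
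$$M_\theta[h]\ge\tfrac14|h|^2,\qquad M_\theta[h]\ge\tfrac18nI_\theta[h].$$

Let $\Gamma_n$ be the event, depending on both $\boldsymbol\theta$ and the data, that $M_{\boldsymbol\theta}\ge(1-2t_n)nI_{\boldsymbol\theta}$ on $H$. Taking $Q=J_\theta$ in (18), for each $\theta$ separately, gives $\mathrm P(\Gamma_n^c)\le\pi_n$.

Let $\mathcal D$ consist of the functions $F$ on $U$ which are Lipschitz for $d$, and write $\sigma_F^2$ for the information bound of $F$. Recall that $(F'_\theta h)^2\le\sigma_F^2(\theta)I_\theta[h]$ and $\sigma_F\le L(F)$. On $\Omega_n$, Lemma 2 gives
$$n\mathrm{Var}_nF\le\frac{\mathrm E_n\sigma_F^2}{1-2t_n}+8L(F)^2\,\mathrm E_n1_{\Gamma_n^c}.$$
For all data we have $\mathrm{Var}_nF\le4L(F)^2$, because $d^2\le8$. So for all data and all $F\in\mathcal D$,
$$n\mathrm{Var}_nF\le\mathrm E_n\sigma_F^2+\tfrac12\varepsilon_nL(F)^2,\qquad\varepsilon_n=8t_n+16\,\mathrm E_n1_{\Gamma_n^c}+8n1_{\Omega_n^c}. \tag{19}$$
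For the finitely many $n$ with $t_n>1/4$ we take $\varepsilon_n=8n$.

Since $\pi_n$ decreases faster than any power of $n$, (a) holds. Taking $F=\phi(\psi)$ in (19), for any $\psi\in\mathcal D$, gives (b).

For (c), note that $p_\theta\le2\bar p_n$ for all $\theta\in U$. Hence, by Cauchy-Schwarz,
$$|P_\theta f-P_{\theta'}f|=\Big|\int(f-\bar P_nf)(\sqrt{p_\theta}+\sqrt{p_{\theta'}})(\sqrt{p_\theta}-\sqrt{p_{\theta'}})\,d\mu\Big|\le(2\mathrm{Var}_{\bar P_n}f)^{1/2}d(\theta,\theta').$$
Now (19) and (6) give (c). Thus Theorem 1 holds for the prior $G(\cdot\,|\,U)$.

*Step 4: change of prior.* We use the merging argument of Blackwell and Dubins (1962). Suppose one prior has density $q$ with respect to another, and let $\mathrm E_n$ refer to the second. The $L^1$ distance between their posteriors is $\mathrm E_n|q-\mathrm E_nq|/\mathrm E_nq$. By (2) this tends to zero, $P_\theta$-almost surely, for almost every $\theta$ under the first prior.

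If $\Pi_a(U)>0$, the normalized restriction of $\Pi_a$ to $U$ is absolutely continuous with respect to both $\Pi$ and $G(\cdot\,|\,U)$. So for $\Pi_a$-almost every $\theta\in U$ the posteriors from these last two priors merge in total variation, almost surely.

Let $\psi_n$ be the posterior mean under $G(\cdot\,|\,U)$. The law of $\sqrt n(\psi-\psi_n)$ under the posterior from $\Pi$ then has the limit stated in (ii). Its median $\sqrt n(\hat\psi_n-\psi_n)$ therefore tends to zero, and (i) and (ii) hold for $\hat\psi_n$. Since $B$ is separable, countably many of the balls $U$ cover $\Theta$. □

The expansion in Theorem 3 says that $\hat\psi_n$ is regular and efficient at $\theta$ in the usual sense (van der Vaart, 1998, Lemma 25.23). Together with (ii), it shows that equal-tailed credible intervals have asymptotically correct frequentist coverage at almost every $\theta$ with $\sigma(\theta)>0$.

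The prior does not depend on $\psi$, though the null set may. If $\Pi$ is a countable mixture of Gaussian priors, each satisfying 4), then a single estimator is efficient almost everywhere for all of them.

## 6. Semiparametric models: examples and counterexamples

The Lipschitz condition can be checked in the information norm. For $\theta$ and $\theta+h$ in a ball on which (17) holds, the Kullback-Leibler divergence equals $\int_0^1(1-s)P_\theta J_{\theta+sh}[h]\,ds$. This lies between $I_0[h]/4$ and $2C_0I_0[h]$. The likelihood ratios are bounded, so $d(\theta,\theta+h)^2$ is also comparable to $I_0[h]$.

Below, $\|\cdot\|_\alpha$ is the Hölder norm of order $\alpha\in(0,1]$. If a centred Gaussian process has paths of this order, then $\|h\|_\alpha\le C|h|$. This follows from the closed graph theorem, since $H$ lies in every measurable subspace of full measure.

**Example 1.** *Density functionals and missing data.* Let $\mathcal X=[0,1]^d\times\mathcal Y$ with $\mathcal Y$ finite, and let $\mu$ be uniform. Let $B$ consist of the continuous functions with mean zero, and put $p_\theta\propto e^\theta$. Assumptions 3) and 4) hold with $K=I_0$ and $\kappa=1$, for every $G$.

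Locally, the Hellinger distance is equivalent to the $L^2$ distance between densities. So Theorem 3 covers $\psi=\int\Phi(p_\theta(z,\cdot))\,dz$ for any $\Phi$ which is continuously differentiable on the open positive orthant. This includes $\int p^2$ and the entropy. With $\mathcal Y=\{0,1,*\}$ it includes the mean of a binary response missing at random,
$$\psi=\frac13\int\frac{p(z,1)}{p(z,0)+p(z,1)}\,\big(p(z,0)+p(z,1)+p(z,*)\big)\,dz .$$
The dimension is arbitrary, and the paths of $G$ need only be continuous. □

**Example 2.** *Cox regression under random censorship.* Let the hazard on $[0,1]$ be $\exp(\beta Z+\eta(t))$, with $Z$ bounded and non-degenerate, and let $B=\mathbb R\times C[0,1]$. Censoring is independent given $Z$, and occurs at the end point 1 with conditional probability bounded away from zero. The laws of the covariate and the censoring are fixed, and do not enter the posterior. For an observed time $t$ and $h=(b,g)$,
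$$J_\theta(x)[h]=\int_0^t(bz+g(s))^2e^{\beta z+\eta(s)}ds,\qquad I_0[h]\ge c(b^2+\|g\|_2^2).$$
So 3) and 4) hold with $K=J_0$ and $\kappa=1$, again for every $G$. Every functional which is locally Lipschitz in the norm of $\mathbb R\times L^2$ is covered. □

**Example 3.** *A likelihood which is not log-concave.* Let $Y$ be binary with
$$\mathrm P(Y=1\,|\,V,Z)=\Psi(\beta V+\eta(Z)),$$
where $\Psi:\mathbb R\to(0,1)$ is any $C^2$ function with $\Psi'>0$, for instance the Cauchy distribution function. Fix the law of $(V,Z)$ so that $V$ is bounded, $\mathrm E\,\mathrm{Var}(V|Z)>0$, and $Z$ has a density bounded away from zero on $[0,1]^d$. Let $B=\mathbb R\times C([0,1]^d)$.

Assumption 3) holds with $K(x)[h]=C(bv+g(z))^2$, and $I_0[h]\ge c(b^2+\|g\|_2^2)$. Now $|g|$ exceeds half its maximum on a cube of side $c(\|g\|_\infty/\|g\|_\alpha)^{1/\alpha}$. Hence
$$\|g\|_\infty\le C\|g\|_\alpha^{1-\kappa}\|g\|_2^\kappa,\qquad\kappa=2\alpha/(2\alpha+d).$$
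So 4) holds if the prior paths of $\eta$ are Hölder of some positive order, and $\beta$ is then estimated efficiently almost everywhere. No smoothness of $\mathrm E(V|Z)$ is needed. □

**Example 4.** *Interval censoring with two observation times.* This is the second model in Section 5 of Gill and Levit (1995). Let the event time have density $1+\theta$ on $[0,1]$, where $\theta>-1$ is continuous with integral zero. Let the observation times be independent of it, with fixed marginal densities whose sum is bounded away from zero.

If $A$ is the observed interval and $h_A$ is the average of $h$ over $A$, then $\ell_\theta=\log(1+\theta_A)$ and $J_\theta[h]=h_A^2/(1+\theta_A)^2$. So 3) holds with $K=J_0$.

Put $\bar h(y)=\int_0^yh$. The two outer intervals give $I_0[h]\ge c\|\bar h\|_2^2$. The function $\bar h$ has slope of constant sign and size at least $\|h\|_\infty/2$ on an interval of length $c(\|h\|_\infty/\|h\|_\alpha)^{1/\alpha}$. Hence $\|h\|_\infty\le C\|h\|_\alpha^{1-\kappa}\|\bar h\|_2^\kappa$ with $\kappa=2\alpha/(2\alpha+3)$, and 4) holds for Hölder priors. Every functional of the distribution function which is Lipschitz in $L^2[0,1]$ is covered. □

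We finish with two limitations. The first is that the exceptional set, although null, can be topologically large for every estimator. This combines the phenomenon of Ritov and Bickel (1990) with a category argument in the spirit of Freedman (1965).

**Proposition 1.** *In Example 1 take $\mathcal X=[0,1]$ and $\psi=\int p_\theta^2$. For any estimators $T_n$ and any positive $a_n\to\infty$, the set of $\theta$ at which $a_n(T_n-\psi(\theta))$ is bounded in probability is meagre in $B$.*

**Proof.** The set is contained in the union over $N\in\mathbb N$ of
$$A_N=\{\theta:P_\theta^n(a_n|T_n-\psi(\theta)|>N)\le\tfrac14\text{ for all }n\}.$$
Each $A_N$ is closed, by Fatou's lemma. Suppose that $A_N$ contains a ball, whose centre has density $p$ and distribution function $F$.

Divide $[0,1]$ into $k$ intervals of equal probability. For signs $s_1,\dots,s_k$, put $p_s=p\,(1+\gamma s_j\sin2\pi kF)$ on the $j$th interval. For a small fixed $\gamma>0$, all these densities correspond to points of the ball.

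In $\int p_s^2-\int p^2$, the term linear in $\gamma$ tends to zero as $k\to\infty$, uniformly in $s$, because $p$ is uniformly continuous. The quadratic term is at least $2\Delta:=\frac12\gamma^2\min p$. So the difference is at least $\Delta$ for large $k$.

Fix $n$ with $N/a_n<\Delta/2$. The event $T_n>\int p^2+\Delta/2$ has probability at most $1/4$ under $p$, and at least $3/4$ under every $p_s$. But the average over $s$ of $\prod_ip_s(x_i)$ equals $\prod_ip(x_i)$ whenever the $x_i$ fall in distinct intervals. These two laws are therefore within $n^2/k$ in total variation, a contradiction for large $k$. □

The second limitation is that smoothness and identifiability alone do not suffice.

**Proposition 2.** *There are a model satisfying* 1) *and* 2)*, a Gaussian measure $G$, and a Hellinger-Lipschitz functional, such that no estimator sequence satisfies* (i) *at $G$-almost every point.*

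**Proof.** Let $\Theta=B=\ell^2$, and under $G$ let the coordinates $\theta_k$ be independent $\mathcal N(0,4^{-k})$. Let $S_k$ be a smooth odd function with values in $(0,1]$ on $(0,\infty)$, equal to 1 on $[8^{-k},\infty)$. Choose $b_k>0$ with $b_{k+1}\le b_k/2$ and $\sum_kb_k\|S_k\|_{C^2}\le1/3$. With $f_j$ the Rademacher functions on $[0,1]$, put
$$p_\theta=1+\sum_{k\ge1}\Big(4^{-k}\frac{\theta_k^2}{1+\theta_k^2}\,f_{2k}+b_kS_k(\theta_k)\,f_{2k+1}\Big).$$
Then $1/3\le p_\theta\le5/3$, and 1) and 2) hold.

The set $A=\{|\theta_k|>8^{-k}\text{ for all }k\}$ has positive measure. On $A$ define $\psi=\sum_kb_k\,\mathrm{sign}\,\theta_k$. If $k$ is the first index at which two points of $A$ have different signs, then
$$|\psi(\theta)-\psi(\theta')|\le4b_k\le2\|p_\theta-p_{\theta'}\|_2\le Cd(\theta,\theta').$$
So $\psi$ extends to a function on $B$ which is Lipschitz for $d$. At points of $A$ it is locally constant along each coordinate. Hence $\tilde\psi_\theta=0$ almost everywhere on $A$, where (i) would require an error $o_P(n^{-1/2})$.

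Changing the sign of $\theta_k$ preserves $G$ and $A$. It changes $\psi$ by $2b_k$, and $p_\theta$ by $2b_k$ in $L^2$. For $n=\lfloor b_k^{-2}/12\rfloor$ the two sample distributions are within $1/2$ in total variation. Averaged over $A$, any estimator therefore errs by at least $b_k$ with probability at least $1/4$. Since $\sqrt n\,b_k\to12^{-1/2}$, bounded convergence rules out (i) almost everywhere on $A$. □

Our results do not cover unbounded scores, non-linear inverse problems in which 3) fails, or priors which mix uncountably many mutually singular Gaussian measures. The last case includes a continuous prior on the smoothness. It would be interesting to know when an inequality like (19) survives such mixing.
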